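\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\re}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Span}{\mathsf{Span}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\res}{\mathsf{res}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Memory-Query Tradeoffs for Randomized Convex Optimization\\ Begin at Accuracy $1/\sqrt d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a randomized first order algorithm with $m\in[d,cd^2]$ bits of memory needs
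$\tilde\Omega\big(\min\{(d/\alpha)^{2/3},\,d^{3/2}/m^{1/8}\}\big)$
queries to minimize a $1$-Lipschitz convex function over the $d$-dimensional unit ball to accuracy $\alpha\le c/\sqrt d$, where $c>0$ is a universal constant. Menart, Nikolov and Shamir gave the bound $\tilde\Omega(d^2/\sqrt m)$ at accuracy $d^{-7}$. We improve on it in two ways. First, our bound is polynomially larger than $d$ for every $\alpha\le d^{-1/2-\Omega(1)}$. The exponent $1/2$ is best possible, since gradient descent is query optimal for $\alpha\ge d^{-1/2}$. Second, our bound is polynomially larger than theirs for all $m\ge d^{4/3+\Omega(1)}$. For nearly linear memory we also prove the bound $\tilde\Omega(\min\{(d/\alpha)^{2/3},d^{3/2}\})$, which reaches their query count at accuracy $d^{-5/4}$.
\end{abstract}

\section{Introduction}
Let $F$ be an unknown $1$-Lipschitz convex function on the unit ball $\mathcal B(1)\subset\re^d$. A first order oracle answers a query point with the value of $F$ and one subgradient there. The task is to find a point whose value is within $\alpha$ of the minimum.

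When only queries are counted, there are two regimes, separated by $\alpha\approx1/\sqrt d$ \cite{NY83,BGP17}. Above this threshold, the $O(1/\alpha^2)$ queries of gradient descent are optimal. Below it, cutting plane methods use $O(d\log(1/\alpha))$ queries, which is essentially optimal. The two methods have very different storage needs. Gradient descent runs in $O(d\log(1/\alpha))$ bits \cite{WS19}, while Vaidya's cutting plane method takes $O(d^2\log(1/\alpha))$ bits \cite{BZJ23a}.

Woodworth and Srebro \cite{WS19} asked whether this extra memory is needed. For randomized algorithms with $m$ bits, Marsden, Sharan, Sidford and Valiant \cite{MSSV22} proved a query lower bound of $\tilde\Omega(d^{8/3}/m^{4/3})$ at a certain inverse polynomial accuracy. Chen and Peng \cite{CP23} proved $d^{4/3-o(1)}/m^{1/6}$ at accuracy $\exp(-\log^5d)$. Most recently, Menart, Nikolov and Shamir \cite{MNS26} gave $\tilde\Omega(d^2/\sqrt m)$ at accuracy $d^{-7}$. Bounds for deterministic algorithms appear in \cite{BZJ23b} at accuracy $d^{-4}$ and in \cite{MNS26} at accuracy $\Theta(d^{-6.5})$.

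All of these accuracies are far below $1/\sqrt d$. The results therefore leave open whether, say, accuracy $1/d$ can be reached with $\tilde O(d)$ queries and $\tilde O(d)$ bits. We show that it cannot, and that the tradeoff starts where gradient descent stops being optimal.

\subsection{Contributions.}
Our main result, Theorem~\ref{thm:main}, is that for $d\le m\le cd^2$ and $\alpha\le c/\sqrt d$, every randomized algorithm needs
\[
\Omega\Big(\min\Big\{\Big(\frac d\alpha\Big)^{2/3},\ \frac{d^{3/2}}{m^{1/8}\log^{1/4}d}\Big\}\Big)
\]
queries. Take $\alpha=d^{-\theta}$ for a constant $\theta>0$. If $\theta>1/2$, then $cd^2$ bits of memory force $\tilde\Omega(d^{1+\min\{(2\theta-1)/3,\,1/4\}})$ queries, whereas $O(d^2\log d)$ bits allow $O(d\log d)$ queries. If $\theta\le1/2$, then $O(d\log d)$ bits already allow the optimal number of queries. So nearly quadratic memory is necessary for nearly optimal query complexity \emph{exactly when} $\theta>1/2$. The randomized bound of \cite{MNS26} gives necessity for $\theta\ge7$.

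Theorem~\ref{thm:small} is a second bound, $\tilde\Omega\big(\frac dm\min\{(d/\alpha)^{2/3},d^{7/4}/m^{1/4}\}\big)$, which is useful when $m$ is close to $d$. The following table compares the randomized bounds, ignoring logarithmic factors.

\begin{center}
\begin{tabular}{c|cc|cc}
 & \multicolumn{2}{c|}{\cite{MNS26}} & \multicolumn{2}{c}{This paper}\\
memory & queries & accuracy & queries & accuracy\\ \hline
$d$ & $d^{3/2}$ & $d^{-7}$ & $d^{3/2}$ & $d^{-5/4}$\\
$d^{3/2}$ & $d^{5/4}$ & $d^{-7}$ & $d^{21/16}$ & $d^{-31/32}$\\
$d^{2}/\log^2d$ & $d$ & $d^{-7}$ & $(d/\alpha)^{2/3}$ & any $\alpha\in[d^{-7/8},d^{-1/2}]$
\end{tabular}
\end{center}

The improvement has limits. Our query exponent exceeds the randomized one in \cite{MNS26} for $m>d^{4/3}$. For $d\ll m<d^{4/3}$, the bound they state at accuracy $d^{-7}$ is larger than ours, and our gain in that range is in the accuracy alone. We do not improve their deterministic bound at high accuracy, and we do not know whether the exponent $2/3$ is tight.

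\subsection{Comparison to Previous Approaches.}
\paragraph{Overview of previous lower bounds.}
The instance of \cite{MSSV22} is the maximum of a Nemirovski function \cite{Nem94}, whose vectors $x_1,\dots,x_N$ must be discovered in order, and a barrier $\|Aw\|_\infty$ built from a random matrix. Only queries near the kernel of $A$ make progress, and it takes $\Omega(d)$ queries to produce substantially more than $m/d$ independent ones. Chen and Peng \cite{CP23} showed that a \emph{single} near-kernel vector already costs $d^{1-o(1)}$ queries if it must have correlation about $m^{1/4}/\sqrt d$ with a fresh random direction. Their proof repeatedly removes rows of $A$ and compresses them, which requires quasipolynomial precision. The authors of \cite{MNS26} introduced the idea of confining all useful queries to a low dimensional ``marked'' subspace. They also added the wall function of \cite{BJL19} to the instance. In all of these arguments the barrier is made very steep, and this steepness is paid for in the accuracy.

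\paragraph{Our approach.}
We use the same three components and the round-by-round resisting oracle of \cite{MNS26}, with three changes.

First, we split the variable as $(w,y)$ and let the barrier measure the residual $\|Aw-\sqrt D y\|_\infty$, where $D=\lfloor d/2\rfloor$ and $A$ is Gaussian. Every $w$ is now available, provided that the optimizer can compute $Aw$. The Nemirovski function and the wall depend only on $w$ and are independent of $A$.

Second, we analyze a game in which the residual enters with only a \emph{constant} factor. Within $D/4$ queries, the correlation of a query $u$ with a fresh direction is at most $\eta\|u\|$ plus $64$ times the residual, where $\eta\approx m^{1/4}/\sqrt d$. This threshold and the idea of removing rows come from \cite{CP23}. We replace their iteration by a single greedy construction of a marked subspace, which uses no nets and no singular value bounds. This is the source of the optimal accuracy threshold.

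Third, since our wall carries no information about $A$, the resisting oracle may reveal its dependence on the current vector $x_j$. The wall can then use the correlation threshold $\delta\approx\sqrt{\log(d)/d}$ of \cite{BJL19}. In \cite{MNS26} it had to use the larger threshold of the game.

These changes combine as follows. The near-minimizer has coordinate $s\approx1/\sqrt N$ along each $x_j$, and exposing $x_{j+1}$ takes correlation about $s/N$ with $x_j$. The wall limits the unexplored part of a useful query to norm $O(N\delta s)$, and the barrier limits its residual to $O(\alpha\sqrt d)$. Each vector therefore costs $\Omega(d)$ queries as long as $\eta N\delta s+\alpha\sqrt d\lesssim s/N$. The two summands give the two terms of our bound.

We do not use the sharper threshold $\sqrt m/d$ stated in \cite{MNS26} for their game. Its proof relies on a lemma that does not hold as stated; see Appendix~\ref{app:remark}. The comparisons above nevertheless take their theorems as stated.

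\subsection{Additional Related Work.}
For the feasibility problem, much stronger accuracy dependent tradeoffs are known \cite{Bla24,YB26}. They concern separation oracles and do not imply lower bounds for convex minimization. The importance of a small ratio between independence and orthogonality parameters was already stressed in \cite{Bla24}. Our game is a data structure problem for matrix-vector products with bounded redundancy, similar to the one in \cite{CKL18}. Deleting a random set of rows is a form of cell sampling \cite{PTW10}.

\section{Preliminaries}
\paragraph{Memory constrained convex optimization.}
A deterministic algorithm with $m$ bits and $n$ queries has states $B_0,\dots,B_n\in\{0,1\}^m$, with $B_0$ fixed. Its $t$-th query is a function of $(t,B_{t-1})$. The state $B_t$ is a function of $(t,B_{t-1})$ and the oracle's answer, and the output is a function of $B_n$. These maps are arbitrary measurable functions, and queries and answers are exact. The class $\mathcal M_{\mathsf{rand}}(m,n)$ consists of all distributions over such algorithms, so randomness is not charged to memory. A first order oracle for $F$ is a fixed map that returns the value and a subgradient at each point. Our functions are defined on all of $\re^d$, and the proofs allow queries and outputs outside the ball.

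\paragraph{Notation.}
Throughout, $d$ exceeds a large universal constant, logarithms are natural, and
\[
D=\lfloor d/2\rfloor,\qquad T=\lfloor D/4\rfloor,\qquad K=64 .
\]
We write $[p]=\{1,\dots,p\}$ and $u_{<i}=(u_1,\dots,u_{i-1})$. The norm $\|\cdot\|$ is Euclidean, $\Pi_\cL$ is the orthogonal projection onto a subspace $\cL$, and $\dist(u,\cL)=\|u-\Pi_\cL u\|$. The rows of $A$ are $a_1,a_2,\dots$, and a subscript $R$ restricts a matrix or vector to the rows in $R$. For a unit vector $x$, splitting $u$ along $\cL$ and $\cL^\perp$ gives
\begin{equation}\label{eq:split}
\ip xu\le\|\Pi_\cL x\|\,\|u\|+\dist(u,\cL).
\end{equation}
The standard tail bounds we need are proved in Appendix~\ref{app:lemmas}.

\section{Correlated Product Game}\label{sec:game}
In the game of Algorithm~\ref{alg:game}, a player holds a message about a random matrix $A$ and is shown a random direction $x$. It must produce a vector $u$ correlated with $x$, together with a prediction $b$ of $Au$. After each attempt it sees the row on which the prediction was worst.

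\begin{algorithm}[h]
\caption{Correlated Product Game (CPG)}\label{alg:game}
\begin{algorithmic}[1]
\REQUIRE number of columns $p\in[D/2,D]$, message size $m$, threshold $\eta$
\STATE The player chooses $h:\re^{D\times p}\to\{0,1\}^m$
\STATE Draw $A\in\re^{D\times p}$ with i.i.d.\ standard Gaussian entries, and an independent uniform unit vector $x\in\re^p$
\STATE The player is given $h(A)$ and $x$
\FOR{$t=1,\dots,T$}
\STATE The player submits $(u_t,b_t)\in\re^p\times\re^D$
\STATE It is given $(i_t,a_{i_t})$, where $i_t$ is the smallest index maximizing $|\ip{a_i}{u_t}-b_{t,i}|$
\ENDFOR
\STATE The player wins if $\ip x{u_t}>\eta\|u_t\|+K\|Au_t-b_t\|_\infty$ for some $t\in[T]$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:game}
Let $r$ be an integer with $\max\{\sqrt m,\log D\}\le r\le D/4$, and let $\eta=4\sqrt{r/D}$. Every player wins the CPG with probability at most $3e^{-r/2}$.
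\end{proposition}

Each coordinate of $Au$ has standard deviation $\|u\|$. The proposition thus applies even to predictions that improve on this trivial scale by only a constant factor.

\subsection{Proof of Proposition~\ref{prop:game}}
By fixing its randomness, we may assume that the player is deterministic.

\paragraph{Proof preliminaries.}
The basic fact is that one cannot predict many independent products with an unseen Gaussian matrix.

\begin{definition}
A sequence $(u^1,b^1),\dots,(u^\ell,b^\ell)$ \emph{predicts} a matrix $G$ if
\[
K\|Gu^i-b^i\|_\infty<\dist\big(u^i,\Span(u^1,\dots,u^{i-1})\big)\qquad\text{for all }i\in[\ell].
\]
\end{definition}

\begin{lemma}\label{lem:predict}
Let $G$ have $q$ rows and i.i.d.\ standard Gaussian entries. A fixed sequence of length $\ell$ predicts $G$ with probability at most $K^{-q\ell}$.
\end{lemma}
\begin{proof}
Let $\sigma_i$ be the $i$-th distance. If some $\sigma_i=0$, the event is empty. Otherwise, given $Gu^1,\dots,Gu^{i-1}$, the $q$ coordinates of $Gu^i$ are independent Gaussians of variance $\sigma_i^2$. Each falls in a prescribed interval of length $2\sigma_i/K$ with probability at most $2/(K\sqrt{2\pi})\le1/K$. Multiply over the coordinates and over $i$.
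\end{proof}

\paragraph{Choosing the marked subspace.}
Fix $R\subset[D]$ with $|R|=r$. For $\beta\in\{0,1\}^m$ and a unit vector $x$, the \emph{punctured run} on $(\beta,x)$ gives the player $\beta$ and $x$, and chooses each $i_t$ among the rows outside $R$ only. Its queries do not depend on $A_R$. We say that $(\beta,x)$ \emph{escapes} a subspace $\cL$ if some query $(u,b)$ of this run satisfies
\[
\dist(u,\cL)>K\|A_Ru-b_R\|_\infty .
\]

\begin{lemma}\label{lem:marked}
With probability at least $1-e^{-r}$ over $A$, for every $\beta$ there is a subspace $\cL$ of dimension less than $r$ such that $\PP_x[(\beta,x)\text{ escapes }\cL]\le e^{-r}$.
\end{lemma}
\begin{proof}
Fix $\beta$, and draw uniform unit vectors $x^1,\dots,x^r$ independently of each other and of $A$. Let $\mathcal E$ be the event that one can pick a query $(u^i,b^i)$ from the punctured run on each $(\beta,x^i)$ so that the sequence $(u^i,b^i_R)_{i\in[r]}$ predicts $A_R$. Once the $x^i$ and the rows outside $R$ are fixed, there are $T^r$ fixed candidate sequences. Since $T\le e^r$ and $K\ge e^4$, Lemma~\ref{lem:predict} gives
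\[
\PP[\mathcal E]\le T^rK^{-r^2}\le e^{-3r^2}.
\]
By Markov's inequality, $\PP[\mathcal E\mid A]<e^{-r^2}$ except with probability $e^{-2r^2}$ over $A$. There are $2^m\le e^{r^2}$ strings $\beta$, so this holds for all of them except with probability $e^{-r^2}\le e^{-r}$.

Fix such an $A$. Suppose that for some $\beta$, every subspace of dimension less than $r$ is escaped with probability more than $e^{-r}$. Reveal $x^1,\dots,x^r$ in order. At step $i$, if $(\beta,x^i)$ escapes $\Span(u^1,\dots,u^{i-1})$, let $(u^i,b^i)$ be the first query that witnesses this. Each step succeeds with conditional probability more than $e^{-r}$, and if all steps succeed then $\mathcal E$ occurs. Hence $\PP[\mathcal E\mid A]\ge e^{-r^2}$, a contradiction.
\end{proof}

\paragraph{Concluding the CPG proof.}
\begin{proof}[Proof of Proposition~\ref{prop:game}]
Fix $R$ and a matrix $A$ that satisfies the conclusion of Lemma~\ref{lem:marked}. Let $\cL$ be the subspace for $\beta=h(A)$; it does not depend on $x$. By that lemma and Lemma~\ref{lem:proj}, except with probability $2e^{-r}$ over $x$, the pair $(h(A),x)$ does not escape $\cL$ and $\|\Pi_\cL x\|\le\eta$. By \eqref{eq:split}, every query $(u,b)$ of the punctured run then satisfies
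\[
\ip xu\le\eta\|u\|+K\|A_Ru-b_R\|_\infty\le\eta\|u\|+K\|Au-b\|_\infty .
\]
Let $S=\{i_1,\dots,i_T\}$ be the set of rows returned in the real game. If $S\cap R=\emptyset$, the real game and the punctured run on $(h(A),x)$ coincide, by induction on $t$. Therefore, for every fixed $R$,
\[
\PP[\text{the player wins and }S\cap R=\emptyset]\le3e^{-r}.
\]
Now choose $R$ uniformly at random, independently of the game. Whatever $S$ is, $R$ misses it with probability at least $\prod_{i=0}^{r-1}\big(1-\frac T{D-i}\big)\ge(2/3)^r$. So the player wins with probability at most $3e^{-r}(3/2)^r\le3e^{-r/2}$.
\end{proof}

\section{Lower Bound for Subquadratic Memory}\label{sec:main}

\begin{theorem}\label{thm:main}
There is a universal constant $C_1$ such that the following holds for all large $d$. Let $m\in[d,2^{-15}d^2]$, $0<\alpha\le2^{-17}/\sqrt d$, and
\[
n\le\frac1{C_1}\min\Big\{\Big(\frac d\alpha\Big)^{2/3},\ \frac{d^{3/2}}{m^{1/8}\log^{1/4}d}\Big\}.
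\]
For every $\opt\in\mathcal M_{\mathsf{rand}}(m,n)$ there are a $1$-Lipschitz convex function $F$ and a first order oracle for $F$ on which the output of $\opt$ has value at most $\min_{\mathcal B(1)}F+\alpha$ with probability at most $1/d$.
\end{theorem}

The proof runs $\opt$ against a resisting oracle that releases one Nemirovski vector per round. We identify two inequalities under which a query receives the true answer and has a large value. One follows from the CPG and the other from concentration.

\subsection{Proof of Theorem~\ref{thm:main}}
The instance is drawn from a distribution that does not depend on $\opt$. We therefore fix the randomness of $\opt$ until the last step. We also count its output as one additional query.

\paragraph{Hard instance.}
Write a point as $(w,y)\in\re^D\times\re^D$, ignoring one coordinate if $d$ is odd. Let $\delta=8\sqrt{\log(D)/D}$. The construction takes a number $\eta\in[\delta,1/2]$ and an integer $N\ge1$ such that
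\begin{equation}\label{eq:params}
N^2\eta\delta\le2^{-8},\qquad N^{3/2}\alpha\sqrt D\le2^{-17}.
\end{equation}
In particular $N\le\sqrt D\le D/2$. Let $A\in\re^{D\times D}$ have i.i.d.\ standard Gaussian entries. Independently, let $x_1,\dots,x_N$ be a uniformly random orthonormal sequence in $\re^D$. Put
\[
s=\frac1{3\sqrt N},\qquad \res(w,y)=\|Aw-\sqrt D\,y\|_\infty,\qquad
\cZ_j=\{z:\|z\|\le1,\ \ip z{x_i}\le\delta\ \ \forall i\le j\}.
\]
For $j\in[N]$, define the convex function
\[
F_j(w,y)=\max\Big\{
\underbrace{\max_{i\le j}\Big(1-\frac{\ip{x_i}w}s-\frac i{4N}\Big)}_{\text{Nemirovski}},\ \
\underbrace{\frac{\res(w,y)}{9\alpha\sqrt D}}_{\text{barrier}},\ \
\underbrace{\max_{z\in\cZ_j}\frac{\ip zw}{4N\delta s}}_{\text{wall}}\Big\}.
\]
The hard function is $F=3\alpha F_N$.

\begin{lemma}\label{lem:min}
With probability at least $1-(D+1)e^{-D/2}$, the function $F$ is $1$-Lipschitz and $\min_{\mathcal B(1)}F\le3\alpha/4$.
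\end{lemma}
The witness is $w^*=s\sum_ix_i$ with $y^*=Aw^*/\sqrt D$. The calculation is in Appendix~\ref{app:min}.

\paragraph{Resisting oracle.}
Let $\cO_j$ be the following first order oracle for $3\alpha F_j$. It takes a subgradient of the first of the three terms that attains the maximum. In the Nemirovski term and the barrier it uses the smallest maximizing index, and in the wall it uses the maximizer $z$ of least norm. The true oracle is $\cO_N$.

Let $Q_j$ be the orthogonal projection onto $\Span(x_1,\dots,x_j)^\perp$, with $Q_0=I$. Call a query $(w,y)$ \emph{$j$-safe} if
\begin{align}
\ip{x_j}w&\le\eta\|Q_{j-1}w\|+K\,\res(w,y),\label{eq:a}\\
|\ip{x_i}w|&\le\delta\|Q_jw\|\qquad\text{for all }i\in\{j+1,\dots,N\}.\label{eq:b}
\end{align}

\begin{lemma}\label{lem:safe}
If $(w,y)$ is $j$-safe, then $\cO_j(w,y)=\cO_N(w,y)$ and $F(w,y)\ge2\alpha$.
\end{lemma}
This deterministic statement is proved in Appendix~\ref{app:safe}. The wall and the barrier bound the right sides of \eqref{eq:a} and \eqref{eq:b} in terms of $F_j(w,y)$, and \eqref{eq:params} makes these bounds too small to overcome the Nemirovski offsets.

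\paragraph{Each round is a play of the CPG.}
For the rest of this section let $r=\lceil\sqrt m\rceil$ and $\eta=4\sqrt{r/D}$. The range of $m$ gives $4\log D\le r\le D/64$, so $\eta\in[\delta,1/2]$. Let $N$ be the largest integer satisfying \eqref{eq:params}. Then $N\ge1$, and
\[
NT=\Theta\Big(\min\Big\{\Big(\frac d\alpha\Big)^{2/3},\ \frac{d^{3/2}}{m^{1/8}\log^{1/4}d}\Big\}\Big).
\]
For $C_1$ large enough we have $n+1\le NT$, which is all that we use about $n$. Pad $\opt$ with dummy queries so that it makes exactly $NT$ queries, and consider Algorithm~\ref{alg:opt}.

\begin{algorithm}[h]
\caption{Optimization against the resisting oracle}\label{alg:opt}
\begin{algorithmic}[1]
\FOR{round $j=1,\dots,N$}
\STATE Answer the next $T$ queries of $\opt$ with $\cO_j$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:rounds}
With probability $1-O(D^{-2})$, for every $j\in[N]$, all queries in round $j$ of Algorithm~\ref{alg:opt} are $j$-safe.
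\end{lemma}
\begin{proof}
The queries of round $j$ are functions of $(A,x_1,\dots,x_j)$. Given these variables, each $x_i$ with $i>j$ is a uniform unit vector in the range of $Q_j$, which has dimension at least $D/2$. Apply Lemma~\ref{lem:proj} to the span of $Q_jw$, with $q=4\log D$. It shows that one inequality in \eqref{eq:b} fails with probability at most $D^{-4}$. There are at most $N^2T\le D^2$ such inequalities in the whole run.

For \eqref{eq:a}, fix $j$ and let $P=I-Q_{j-1}$. Condition on $x_{<j}$ and $AP$. Let $U$ be a matrix, determined by $x_{<j}$, whose $p=D-j+1$ columns form an orthonormal basis of the range of $Q_{j-1}$. Conditionally, $A'=AU$ is a standard Gaussian matrix and $x'=U^\top x_j$ is an independent uniform unit vector. Also $A=AP+A'U^\top$.

We build a CPG player for $(A',x')$. Its message is the state of $\opt$ at the start of round $j$. This state is determined by $A$ and $x_{<j}$, so under our conditioning it is a function of $A'$. The player recovers $x_j=Ux'$ and resumes $\opt$ from that state. When $\opt$ asks $(w,y)$, the player submits
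\[
u=U^\top w,\qquad b=\sqrt D\,y-APw,
\]
so that $A'u-b=Aw-\sqrt D\,y$. The returned row of $A'$, together with the same row of $AP$, determines the value and the selected subgradient of the barrier. The other two terms of $F_j$ depend only on $x_1,\dots,x_j$. The player can thus answer with $\cO_j(w,y)$, and it simulates round $j$ exactly.

Since $\ip{x'}u=\ip{x_j}w$ and $\|u\|=\|Q_{j-1}w\|$, any violation of \eqref{eq:a} wins the game. By Proposition~\ref{prop:game} and a union bound over $j$, a violation occurs with probability at most $3Ne^{-r/2}$. This is at most $D^{-2}$ because $r\ge\sqrt d$.
\end{proof}

\paragraph{Concluding the proof of Theorem~\ref{thm:main}.}
Suppose that the event of Lemma~\ref{lem:rounds} holds. By Lemma~\ref{lem:safe}, every answer in Algorithm~\ref{alg:opt} equals the true answer. The run of $\opt$ on $\cO_N$ is therefore the same run, and its output has value at least $2\alpha$. Let $\mathcal G$ be the event of Lemma~\ref{lem:min}, which depends only on the instance. On $\mathcal G$, this output has suboptimality at least $2\alpha-3\alpha/4>\alpha$.

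Averaging over the randomness of $\opt$, the probability that $\mathcal G$ holds and $\opt$ succeeds is $O(D^{-2})$. As $\PP[\mathcal G]\ge1/2$, there is an instance in $\mathcal G$ on which $\opt$ succeeds with probability $O(D^{-2})\le1/d$. \qed

\section{Lower Bound for Nearly Linear Memory}\label{sec:small}
When $m$ is close to $d$, it pays to lower $\eta$ and allow several vectors to be discovered in each block of $T$ queries, as in \cite{MSSV22}.

\begin{theorem}\label{thm:small}
There is a universal constant $C_2$ such that the conclusion of Theorem~\ref{thm:main} holds for all large $d$ whenever $m\in[d\log d,2^{-15}d^2]$, $0<\alpha\le2^{-17}/\sqrt d$, and
\[
n\le\frac d{C_2\,m}\min\Big\{\Big(\frac d\alpha\Big)^{2/3},\ \frac{d^{7/4}}{(m\log d)^{1/4}}\Big\}.
\]
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:small}}
\paragraph{Hard instance.}
Let $k=\lceil4m/d\rceil$ and $\eta=4\sqrt{k/D}$. Then $4\log D\le k\le D/64$, so $\eta\in[\delta,1/2]$. Use the instance of Section~\ref{sec:main} with the largest $N$ allowed by \eqref{eq:params}. Lemmas~\ref{lem:min} and~\ref{lem:safe} apply to it. For $C_2$ large enough, $n\le TN/(4k)$. If $N<k$, then $n+1\le T$, and the proof of Theorem~\ref{thm:main} already gives the result. Otherwise $n+1\le T\lfloor N/k\rfloor$. In that case we fix the randomness of $\opt$, count its output as a query, and pad the run to $\lfloor N/k\rfloor$ blocks of $T$ queries.

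\paragraph{Resisting oracle.}
Keep a counter $j$, initially $1$. Call a query \emph{decisive} if it violates \eqref{eq:a} for the current $j$. A query that is not decisive is answered with $\cO_j$. A decisive query is recorded as $(w_j,y_j)$. If $j=N$, the process then halts. Otherwise the query is answered with $\cO_{j+1}$, and the counter is increased by one.

Fix a time $t$. The event that the counter equals $j$ just before time $t$, and the $t$-th query on that event, are determined by $(A,x_1,\dots,x_j)$. As in Lemma~\ref{lem:rounds}, the query then satisfies \eqref{eq:b} for both $j$ and (if $j<N$) $j+1$, except with conditional probability $2ND^{-4}$. Since $\delta\le\eta$, condition \eqref{eq:b} for $j$ implies condition \eqref{eq:a} for $j+1$. Taking a union bound over $t$, with probability $1-O(D^{-2})$ every answered query is safe for the index of the oracle that answers it. It remains to show that the process is unlikely to halt.

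\paragraph{Decisive queries predict $A$.}
The vectors $w_1,\dots,w_{j-1}$, and the event that they exist, are determined by $(A,x_{<j})$. Let $\mathcal V_j=\Span(w_i:\max\{0,j-k\}<i<j)$ and $\cL_j=Q_{j-1}\mathcal V_j$. By Lemma~\ref{lem:proj}, except with probability $Ne^{-k}\le D^{-2}$, we have $\|\Pi_{\cL_j}x_j\|\le\eta$ whenever $\cL_j$ is defined. In that case \eqref{eq:split} shows that every decisive query satisfies
\[
\dist(w_j,\mathcal V_j)\ge\dist(Q_{j-1}w_j,\cL_j)\ge\ip{x_j}{w_j}-\eta\|Q_{j-1}w_j\|>K\,\res(w_j,y_j).
\]
So the pairs $(w_j,\sqrt D\,y_j)$ of any $k$ consecutive decisive queries predict $A$.

\paragraph{Concluding the proof of Theorem~\ref{thm:small}.}
If the process halts, there were $N$ decisive queries, so some block contains at least $k$ of them. Fix $x_1,\dots,x_N$ and a block. We bound the probability that this block has $k$ decisive queries and that the first $k$ of them predict $A$.

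A \emph{guess} consists of a memory state, a counter value at most $N-k+1$, a set of $k$ times in the block, and a set $R$ of $D-T$ rows. There are at most $2^m\cdot N\cdot2^T\cdot2^D\le2^{4m}$ guesses. Each guess defines a run as follows. Start the block from the guessed state and counter, delete the rows in $R$ from the barrier, increase the counter exactly at the guessed times, and stop when the last guessed query is made. This run does not depend on $A_R$. By Lemma~\ref{lem:predict}, the pairs $(w,\sqrt D\,y_R)$ at the guessed times predict $A_R$ with probability at most $K^{-k(D-T)}\le2^{-6m}$, where we used $k(D-T)\ge m$.

Now consider the real block. Take its initial state and counter, and the times of its first $k$ decisive queries. Choose $R$ to avoid the smallest index attaining the residual at each of its at most $T$ queries. This guess reproduces the real run up to the $k$-th decisive query. A sequence that predicts $A$ also predicts $A_R$ after restriction to $R$. The probability in question is therefore at most $2^{4m}\cdot2^{-6m}=2^{-2m}$.

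Summing over the blocks, with probability $1-O(D^{-2})$ the process does not halt and all queries are safe. The concluding argument for Theorem~\ref{thm:main} now applies without change. \qed

\appendix
\section{Supplementary Lemmas}\label{app:lemmas}
A standard Gaussian vector $g\in\re^\ell$ satisfies $\E e^{\|g\|^2/4}=2^{\ell/2}$. For $\ell=D$, Markov's inequality gives
\begin{equation}\label{eq:chi}
\PP[\|g\|>2\sqrt D]\le2^{D/2}e^{-D}\le e^{-D/2}.
\end{equation}

\begin{lemma}\label{lem:proj}
Let $x$ be a uniform unit vector in a Euclidean space of dimension $p\ge D/2$. Let $q\ge1$, and let $\cL$ be a fixed subspace of dimension at most $q$. Then $\PP[\|\Pi_\cL x\|>4\sqrt{q/D}]\le e^{-q}$.
\end{lemma}
\begin{proof}
Write $x=g/\|g\|$ with $g$ standard Gaussian, and let $Y=\|\Pi_\cL x\|^2$. The norm $\|g\|$ is independent of $x$, and $\E\|g\|^2=p$. By Jensen's inequality,
$\E e^{pY/4}\le\E e^{\|g\|^2Y/4}=\E e^{\|\Pi_\cL g\|^2/4}\le2^{q/2}$.
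Hence $\PP[Y>16q/D]\le\PP[pY>8q]\le2^{q/2}e^{-2q}\le e^{-q}$.
\end{proof}

\section{Supplement to Section~\ref{sec:main}}
\subsection{Proof of Lemma~\ref{lem:min}}\label{app:min}
Let $w^*=s\sum_ix_i$ and $y^*=Aw^*/\sqrt D$. Then $\|w^*\|=1/3$, so $3Aw^*$ is a standard Gaussian vector. By \eqref{eq:chi}, with the stated probability this vector and all rows of $A$ have norm at most $2\sqrt D$. Assume that this holds.

Then $\|(w^*,y^*)\|^2\le1/9+4/9<1$. At $(w^*,y^*)$ the Nemirovski term is negative and the barrier is zero. The wall is at most $1/4$, since $\ip z{w^*}\le N\delta s$ for $z\in\cZ_N$. Thus $F(w^*,y^*)\le3\alpha/4$.

After multiplication by $3\alpha$, the three terms have Lipschitz constants at most
\[
\frac{3\alpha}s=9\alpha\sqrt N,\qquad \frac{3\alpha\sqrt{5D}}{9\alpha\sqrt D}=\frac{\sqrt5}3,\qquad \frac{3\alpha}{4N\delta s}=\frac{9\alpha}{4\delta\sqrt N}\le\frac94\alpha\sqrt D .
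\]
All three are at most $1$ by \eqref{eq:params}. \qed

\subsection{Proof of Lemma~\ref{lem:safe}}\label{app:safe}
Let $v=Q_jw$ and $\Phi=F_j(w,y)\ge0$. If $v\ne0$, then $v/\|v\|\in\cZ_j$. The wall and the barrier therefore give
\[
\|v\|\le4N\delta s\,\Phi,\qquad \res(w,y)\le9\alpha\sqrt D\,\Phi .
\]
If $\ip{x_j}w\ge0$, then $\|Q_{j-1}w\|\le\|v\|+\ip{x_j}w$. Combining this with \eqref{eq:a} and $\eta\le1/2$ gives $\ip{x_j}w\le2\eta\|v\|+2K\,\res(w,y)$. The same inequality is trivial if $\ip{x_j}w<0$. Using \eqref{eq:params}, \eqref{eq:b} and $\delta\le\eta$, we obtain
\[
\frac{\ip{x_j}w}s\le\big(8N\eta\delta+54K\alpha\sqrt{ND}\big)\Phi\le\frac\Phi{16N},
\qquad
\frac{|\ip{x_i}w|}s\le4N\delta^2\Phi\le\frac\Phi{16N}\quad(i>j).
\]

\paragraph{The value is large.}
The $j$-th Nemirovski piece is at most $\Phi$, so
\begin{equation}\label{eq:phi}
1-\frac j{4N}\le\Phi+\frac\Phi{16N}.
\end{equation}
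Hence $\Phi\ge\frac34\cdot\frac{16}{17}>\frac23$.

\paragraph{Later Nemirovski pieces are inactive.}
For $i>j$, the $i$-th piece is at most $1+\frac\Phi{16N}-\frac{j+1}{4N}$. If $\Phi\ge2$, this is less than $1+\Phi/2\le\Phi$. If $\Phi<2$, then by \eqref{eq:phi} it is at most $\Phi+\frac\Phi{8N}-\frac1{4N}<\Phi$.

\paragraph{The wall is unchanged.}
Let $z$ be the least norm maximizer of $\ip zw$ over $\cZ_j$. Projecting $z$ onto $\Span(x_1,\dots,x_j,v)$ preserves both the objective and membership in $\cZ_j$, so $z$ lies in this span. Thus $Q_jz$ is a multiple of $v$ of norm at most $1$, and \eqref{eq:b} gives $|\ip z{x_i}|\le\delta$ for all $i>j$. So $z\in\cZ_N$. Since $\cZ_N\subseteq\cZ_j$, the two walls have the same value at $w$ and the same least norm maximizer.

It follows that $F_N(w,y)=\Phi$ and that the two oracles select the same subgradient. Finally, $F(w,y)=3\alpha\Phi\ge2\alpha$. \qed

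\section{A Remark on the Marked Subspace Game}\label{app:remark}
Lemma~5 of \cite{MNS26} asserts that, with high probability, one row query raises by a factor of at most $d^4$ the posterior probability that a given unit vector is nearly orthogonal to the unread rows $\tilde A$. This can fail when the message correlates $\tilde A$ with the row that is read.

Consider a player whose only query uses the offsets of that game to request $a_1$. Fix a $d^{-5}$-net of the sphere of size $d^{O(d)}$. Let $v$ be a net point, chosen as a function of $\tilde A$, that is within $d^{-5}$ of a unit vector in $\ker\tilde A$. Let the message be the $O(d\log d)$-bit index of $v$, added modulo $2$ to a uniform bit string computed from $a_1$. The message is independent of $\tilde A$. Before the query, every unit vector is therefore nearly orthogonal to $\tilde A$ with posterior probability $2^{-\Omega(d)}$. After the query the player knows $v$, for which this probability is $1$.

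This example does not refute the theorems of \cite{MNS26}. It explains why we delete rows before choosing the marked subspace, at the price of the larger threshold $\eta\approx m^{1/4}/\sqrt d$.

\begin{thebibliography}{MSSV22}
\bibitem[BGP17]{BGP17} G.~Braun, C.~Guzm\'an, and S.~Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. \emph{IEEE Transactions on Information Theory}, 2017.
\bibitem[BJL$^+$19]{BJL19} S.~Bubeck, Q.~Jiang, Y.~T. Lee, Y.~Li, and A.~Sidford. Complexity of highly parallel non-smooth convex optimization. In \emph{NeurIPS}, 2019.
\bibitem[Bla24]{Bla24} M.~Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. arXiv:2404.06720, 2024.
\bibitem[BZJ23a]{BZJ23a} M.~Blanchard, J.~Zhang, and P.~Jaillet. Memory-constrained algorithms for convex optimization via recursive cutting-planes. arXiv:2306.10096, 2023.
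\bibitem[BZJ23b]{BZJ23b} M.~Blanchard, J.~Zhang, and P.~Jaillet. Quadratic memory is necessary for optimal query complexity in convex optimization: Center-of-mass is Pareto-optimal. In \emph{COLT}, 2023.
\bibitem[CKL18]{CKL18} D.~Chakraborty, L.~Kamma, and K.~G. Larsen. Tight cell probe bounds for succinct Boolean matrix-vector multiplication. In \emph{STOC}, 2018.
\bibitem[CP23]{CP23} X.~Chen and B.~Peng. Memory-query tradeoffs for randomized convex optimization. In \emph{FOCS}, 2023. arXiv:2306.12534.
\bibitem[MNS26]{MNS26} M.~Menart, A.~Nikolov, and O.~Shamir. Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory. arXiv:2607.24827, 2026.
\bibitem[MSSV22]{MSSV22} A.~Marsden, V.~Sharan, A.~Sidford, and G.~Valiant. Efficient convex optimization requires superlinear memory. In \emph{COLT}, 2022.
\bibitem[Nem94]{Nem94} A.~Nemirovski. On parallel complexity of nonsmooth convex optimization. \emph{Journal of Complexity}, 1994.
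\bibitem[NY83]{NY83} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem[PTW10]{PTW10} R.~Panigrahy, K.~Talwar, and U.~Wieder. Lower bounds on near neighbor search via metric expansion. In \emph{FOCS}, 2010.
\bibitem[WS19]{WS19} B.~Woodworth and N.~Srebro. Open problem: The oracle complexity of convex optimization with limited memory. In \emph{COLT}, 2019.
\bibitem[YB26]{YB26} J.~Yu and M.~Blanchard. Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems. arXiv:2611.29320, 2026.
\end{thebibliography}
\end{document}
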